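# Minimax Limits of Block Signal Recovery under Unknown Bandable Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Su and Qiu (2025) recover the block signals that separate two clusters when the noise has an unknown bandable covariance, but their lower bounds assume white Gaussian noise. This paper determines the limits of signal recovery over the bandable class itself. We use their polynomial scaling and Hamming loss, and treat the size, strength, decay and mixing parameters as known.

A weak signal confined to a short enough window can be cancelled from the covariance of the data. This produces different phase diagrams for sub-Gaussian noise, Gaussian noise with balanced groups, and Gaussian noise with unbalanced groups. In each case we find the exact statistical boundary. We also find a computational boundary: polynomial-time procedures succeed on one side, and all polynomial estimators of degree $p^{\epsilon}$ fail on the other, for some $\epsilon>0$.

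As a consequence, the dependence condition of Su and Qiu cannot be dropped for sub-Gaussian noise. In an explicit parameter range, their signal strength condition can be lowered by a factor $\sqrt{\log p}$ and no further, even with unlimited computation.

## 1 Introduction

When observations fall into two unlabelled groups, one often wants to locate the variables on which the groups differ. In climate fields, images and genomic profiles, these variables form contiguous blocks, and the noise at neighbouring locations is correlated. Both features create local correlation, so one can be mistaken for the other. We study how much this confusion costs.

For white noise, Jin et al. (2017) derived the phase transitions of clustering and signal recovery, and Löffler et al. (2022) gave low-degree evidence of a computational barrier. Su and Qiu (2025) extended the phase diagrams to blocks of length $b$ and height $\tau$. Their cross-block feature aggregation (CFA) method tolerates unknown covariances that decay like $|j-j'|^{-1-\gamma}$. With $n$ observations in dimension $p$, their Theorem 2 recovers the blocks when
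$$\sqrt n\,b\tau^2>c\log p\qquad\text{and}\qquad \sqrt n\,b\,\tilde d^{-1-\gamma}\to0, \tag{1.1}$$
where $\tilde d$ has the order of the diameter of the signal set. Their white-noise lower bounds say nothing about the second condition. They also leave room for a slow algorithm to improve the first by a power of $p$.

For an unstructured unknown covariance, Verzelen and Arias-Castro (2017) showed that sparse Gaussian mixtures must be detected through skewness or kurtosis. They obtained minimax and coordinatewise rates, and Fan et al. (2018) added statistical query lower bounds. The exponents $r_1$ and $r_2$ below are block versions of those rates. The device of subtracting the signal's covariance from the noise is also taken from Verzelen and Arias-Castro.

Descary and Panaretos (2019) studied when a low-rank covariance can be identified in the presence of a banded one. Kumar et al. (2026) treated sparse PCA for general covariances with an eigengap, which our weak signals lack. We are not aware of earlier minimax boundaries for signal recovery over a bandable class.

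We measure computational difficulty by low-degree polynomials (Kunisky et al., 2022), in the estimation form of Schramm and Wein (2022). For a direction in $N$ dimensions that is visible only through its $k$th cumulant, low-degree calculations give a barrier at sample size $N^{k/2}$; see Dudeja and Hsu (2024), Székely et al. (2024) and Tang et al. (2026). In our problem the relevant dimension is set by the signal strength and the decay rate.

The central quantity is the *masking length* $L=\tau^{-2/(1+\gamma)}$, the distance at which the permitted noise covariance falls to $\tau^2$. In terms of $L$ we obtain matching upper and lower bounds for dense and sparse signals. They have four consequences.

1. If the second condition in (1.1) fails by a power of $p$, no procedure attains the CFA rate over sub-Gaussian noise.
2. In an explicit range where that condition holds, the statistical threshold for Hamming consistency is $\sqrt n\,b\tau^2\asymp\sqrt{\log p}$. This needs no computational conjecture.
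3. For Gaussian noise there is a new computational phase, attained by tensor unfolding in windows of length about $L$. The gap between the two boundaries can close and then reopen as the signal becomes sparser.
4. When block positions are unrestricted, the entrywise and row-sum bandable classes have the same statistical boundary but can have different computational boundaries.

Section 2 describes the model. Sections 3 and 4 give the procedures, Section 5 the lower bounds, and Section 6 the row-sum class. All proofs are in the Supplementary Material (SM) that follows the main text.

## 2 Problem setting

We observe independent vectors
$$X_i=\tilde\ell_i\mu+Z_i\in\mathbb R^p,\qquad i=1,\dots,n.$$
For a fixed $\varpi>0$, the label $\tilde\ell_i$ equals $1$ with probability $\varpi/(1+\varpi)$ and $-\varpi$ otherwise. It has mean $0$ and variance $\varpi$. The noise $Z_i\sim F$ is independent of the label, with mean zero and covariance $\Sigma=(\sigma_{jj'})$. The target is $S=\{j:\mu_j\ne0\}$.

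Fix $\alpha\in[0,1)$, $\beta,\theta\in(0,1-\alpha)$, $\delta\in[1-\beta,1)$ and $r,\gamma>0$. Let
$$n=\lfloor p^\theta\rfloor,\quad b=\lfloor p^\alpha\rfloor,\quad m=\lfloor p^{1-\alpha-\beta}\rfloor,\quad d=p^\delta,\quad \tau=p^{-r+o(1)}.$$
Fix also constants $\rho\ge1$, $\rho_0>0$ and $C_0>1$.

**Assumption 1.** The set $S$ consists of $m$ intervals with lengths in $[b/\rho,\rho b]$, separated by at least $\rho_0b\log p$ coordinates. On each interval $\mu$ is constant and equals $\tau$ or $-\tau$. Moreover, $\max S-\min S\ge d$.

**Assumption 2.** We have $\max(\|\Sigma\|_2,\|\Sigma^{-1}\|_2)\le C_0$, $\mathbb E e^{t^TZ_i}\le e^{C_0t^T\Sigma t/2}$ for all $t$, and
$$|\sigma_{jj'}|\le C_0|j-j'|^{-1-\gamma}\quad\text{for } j\ne j'. \tag{2.1}$$

Let $\mathcal U$ be the set of means satisfying Assumption 1. The parameter $d$ plays the role of $\tilde d$ in (1.1). The choice $\delta=1-\beta$ imposes no restriction for large $p$, and corresponds to the minimax class of Su and Qiu.

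The *sub-Gaussian class* contains all $F$ satisfying Assumption 2, and the *Gaussian class* contains its Gaussian members. For the Gaussian class, put $k=3$ if $\varpi\ne1$ and $k=4$ if $\varpi=1$.

The risk of real-valued scores $f=(f_1,\dots,f_p)$ over a noise class is
$$\mathcal R(f)=\sup_{\mu\in\mathcal U,\,F}\ \frac1{|S|}\,\mathbb E\sum_{j=1}^p\{f_j-\mathbf 1(j\in S)\}^2 .$$
For the indicator of a set $\hat S$, this is the normalized Hamming risk. The empty set has risk $1$. A procedure is *consistent* if its risk tends to $0$. Procedures may use $m,b,\tau,\gamma,\varpi,d$ and the constants, but not $F$.

Throughout, we write
$$s=mb,\qquad \lambda=s\tau^2\asymp\|\mu\|^2,\qquad L=\tau^{-2/(1+\gamma)},\qquad K=\lceil\log p\rceil.$$
The notation $x\ll y$ means that $x/y\le p^{-\epsilon}$ for some $\epsilon>0$ and all large $p$, and $x\preceq y$ means $x/y\le p^{o(1)}$. Note that $L\ll s$ is equivalent to $\lambda\gg s^{-\gamma}$, while $s\preceq L$ implies $\lambda\ll1$. Constants $C$ depend only on fixed parameters. A star on a vector or matrix denotes the conjugate transpose.

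## 3 Methods for sparse block signals

Choose $g_p\to\infty$ with $g_p\le\log p$. Cut the coordinates into $N=\lfloor p/h\rfloor$ consecutive *cells* of length $h=\lceil b/g_p\rceil$, discarding the remainder. Let $Y_{ia}$ be $h^{-1/2}$ times the sum of $X_{ij}$ over cell $a$. Put $R=\lceil L\log p/h\rceil$, and call cells $a,a'$ *far* if $|a-a'|>R$. The *window* centred at $a$ is the set of cells not far from $a$.

The first procedure uses the cross-products of Su and Qiu. Its threshold is placed at the signal level, so noise covariances need only be small relative to the signal.

**Algorithm 1 (cross-product graph).**

1. Join far cells $a,a'$ if $|n^{-1}\sum_iY_{ia}Y_{ia'}|>\varpi h\tau^2/2$.
2. Call a cell a *hub* if its degree is at least $s/(8\rho h)$.
3. Find a cell $a^\circ$ with the most non-hub neighbours.
4. Return the union of the hubs and the neighbours of $a^\circ$.

**Theorem 1.** *Suppose $L\ll d$ and $a_p:=\sqrt n\,b\tau^2/\sqrt{\log p}\to\infty$. If $g_p=o(a_p)$, Algorithm 1 is consistent over the sub-Gaussian class.*

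If the signal fits in one window, cross-products can be uninformative. For Gaussian noise we then turn to cumulants. Let $\omega=e^{2\pi\sqrt{-1}/k}$ and
$$W_i=\sum_{t=1}^k\omega^tY_{k(i-1)+t}. \tag{3.1}$$
By the identity of Good (1975), the $k$th moment of $W_i$ is $k$ times the $k$th cumulant of $Y_i$, which does not involve $\Sigma$.

**Algorithm 2 (windowed cumulant PCA).**

1. Split the $W_i$ into three parts $\mathcal I_1,\mathcal I_2,\mathcal I_3$, each of size $n_0=\lfloor n/(3k)\rfloor$.
2. For each window $B$, compute
$$Q_B=n_0^{-2}\sum_{i\in\mathcal I_1,\,i'\in\mathcal I_2}(W_{i',B}^*W_{i,B})^{k-1}\,W_{i,B}W_{i',B}^* .$$
Let $u_B$ be a leading unit eigenvector of $\operatorname{Re}(Q_B+Q_B^T)$, padded with zeros.
3. Select cell $a$ if, for $u$ equal to the coordinate vector $e_a$ or to some $u_B$,
$$\Big|n_0^{-1}\sum_{i\in\mathcal I_3}W_{ia}(u^TW_i)^{k-1}\Big|>n^{-1/2}\log^{11}p .$$
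4. Return the selected cells together with the output of Algorithm 1.

Step 2 is tensor unfolding (Richard and Montanari, 2014; Hopkins et al., 2015), in a kernel form similar to that of Damian et al. (2025). The search can be limited to windows because Algorithm 1 already recovers any signal that is not concentrated in one.

**Theorem 2.** *Suppose $s\preceq L$, $n\lambda^2\gg m^2$ and $n\lambda^k\gg\min(m^2,L/b)^{k/2}$. Then Algorithm 2 is consistent over the Gaussian class.*

## 4 Methods for dense block signals and exhaustive search

For dense signals, let $\mathbf Y=(Y_{ia})$. Following Abbe et al. (2022), set the diagonal of $\mathbf Y\mathbf Y^T$ to zero and take a leading unit eigenvector $\hat z$. Select the cells with $|(\mathbf Y^T\hat z)_a|>\tau\sqrt{n\varpi h}/2$.

**Theorem 3.** *If $n\lambda^2\gg p/b$ and $n\lambda\gg m$, this procedure is consistent over the sub-Gaussian class.*

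The three procedures so far run in polynomial time. The next two maximize a criterion over the finite set $\{u=\mu'/\|\mu'\|:\mu'\in\mathcal U\}$ and return the support of a maximizer.

For the first criterion, divide the blocks of $u$ into $K$ consecutive runs of $\lfloor m/K\rfloor$ or $\lceil m/K\rceil$ blocks. Write $u=u_1+\dots+u_K$ accordingly, and set
$$T_1(u)=\sum_{|t-t'|\ge2}\frac1n\sum_{i=1}^n(u_t^TX_i)(u_{t'}^TX_i).$$
For the second, form (3.1) with $X$ in place of $Y$ and split the resulting vectors into $\lceil m\log^2p\rceil$ equal batches, discarding any remainder. Let $T_2(u)$ be the absolute value of the median of the batch means of $\operatorname{Re}\{(u^TW_i)^k\}$.

**Theorem 4.** *(i) If $L\ll s$ and $n\min(\lambda,\lambda^2)\gg m$, maximizing $T_1$ is consistent over the sub-Gaussian class. (ii) If $s\preceq L$ and $n\lambda^k\gg m$, maximizing $T_2$ is consistent over the Gaussian class.*

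## 5 Minimax lower bounds

The white-noise statistical and computational boundaries of Su and Qiu can be written as
$$\eta=\min\Big\{\frac{\theta+\alpha}2,\frac{1+\theta+\alpha-\beta}4\Big\},\qquad
\tilde\eta=\min\Big[\frac{\theta+\alpha}2,\max\Big\{\frac\theta4+\frac\alpha2,\frac{1+\theta+\alpha-2\beta}4\Big\}\Big].$$
The inequality $r<\eta$ means $n\min(\lambda,\lambda^2)\gg m$. The inequality $r<\tilde\eta$ means $n\lambda\gg m$ and $n\lambda^2\gg\min(m^2,p/b)$. We need six more exponents.

| Exponent | Value | $r$ is below it exactly when |
|---|---|---|
| $r_s$ | $(1+\gamma)(1-\beta)/2$ | $L\ll s$ |
| $r_d$ | $(1+\gamma)\delta/2$ | $L\ll d$ |
| $r_c$ | $\theta/4+\alpha/2$ | $n\lambda^2\gg m^2$ |
| $r_1$ | $(1-\beta)/2+(\theta+\alpha+\beta-1)/(2k)$ | $n\lambda^k\gg m$ |
| $r_2$ | $\alpha/2+\theta/(2k)$ | $n\lambda^k\gg m^k$ |
| $r_3$ | $\frac{1+\gamma}{3+2\gamma}(1-\beta+\alpha/2+\theta/k)$ | $n\lambda^k\gg(L/b)^{k/2}$ |

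The last three rows apply to the Gaussian class. For the sub-Gaussian class, set $r_1=r_2=r_3=0$. Define
$$\eta^\star=\min\big[\eta,\ \max\{r_s,\ \min(r_d,r_c),\ r_1\}\big],\qquad
\tilde\eta^\star=\min\big[\tilde\eta,\ \max\{r_d,\ r_2,\ r_3\}\big].$$
The next three statements hold for either class, with its own exponents.

**Theorem 5.** *If $r>\eta^\star$, then $\inf_f\mathcal R(f)\to1$, where the infimum is over all procedures.*

**Theorem 6.** *If $r>\tilde\eta^\star$, there is $\epsilon>0$ such that $\inf_f\mathcal R(f)\to1$, where the infimum is over scores that are polynomials of degree at most $p^\epsilon$ in the data.*

**Corollary 1.** *A consistent procedure exists if $r<\eta^\star$. A consistent polynomial-time procedure exists if $r<\tilde\eta^\star$.*

Theorem 6 is unconditional, but it covers only polynomials. Section S.7 shows that the low-degree conjecture used by Su and Qiu, if valid for our testing problems, extends it to all polynomial-time set estimators. General forms of that conjecture have counterexamples (Buhai et al., 2025), and none of our theorems relies on it.

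We can now say how far (1.1) can be improved. In terms of exponents, its second condition reads $r_c<r_d$.

**Corollary 2.** *(i) If $r_d<r_c$, then $\eta^\star=\tilde\eta^\star=r_d$ for the sub-Gaussian class.*

*(ii) For either class, suppose $\max(r_s,r_1)<r_c<r_d$ and $r=r_c$. If $\sqrt n\,b\tau^2/\sqrt{\log p}\to\infty$, a polynomial-time procedure is consistent. If this ratio tends to $0$, then $\inf_f\mathcal R(f)\to1$ over all procedures.*

In part (i), the boundary depends on neither the sample size nor the block length. The range in part (ii) is nonempty whenever $2\alpha\gamma<\theta$: take $m$ to be a small power of $p$ and $\delta$ close to $1$. The hard signal there has $m-1$ tightly packed blocks and one distant block. The noise cancels the covariance among the packed blocks, so their only second-order trace is in the cross-products with the distant one.

The following special case displays all the Gaussian phases.

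**Corollary 3.** *For the Gaussian class, let $\varpi=1$, $\alpha=0$ and $\delta=w:=1-\beta$. Then*
$$\eta^\star=\begin{cases}\frac{\theta+3w}8,& w\le\frac\theta{1+4\gamma},\\[2pt] \frac{(1+\gamma)w}2,&\frac\theta{1+4\gamma}\le w\le\frac\theta{1+2\gamma},\\[2pt] \eta,&\text{otherwise},\end{cases}
\qquad
\tilde\eta^\star=\begin{cases}\frac\theta8,& w\le\frac\theta{8+8\gamma},\\[2pt] \frac{1+\gamma}{3+2\gamma}\big(w+\frac\theta4\big),&\frac\theta{8+8\gamma}\le w\le\frac\theta{2+4\gamma},\\[2pt] \frac{(1+\gamma)w}2,&\frac\theta{2+4\gamma}\le w\le\frac\theta{2+2\gamma},\\[2pt] \tilde\eta,&\text{otherwise}.\end{cases}$$
*If $\gamma>1/2$, the two boundaries coincide for $\theta/(1+4\gamma)\le w\le\theta/(2+2\gamma)$ and differ immediately to either side.*

In this example, dependence lowers both white-noise boundaries for sufficiently sparse signals, however large $\gamma$ is. Masking requires $\|\mu\|\to0$, where clustering is already impossible under white noise. The new phases therefore concern signal recovery only.

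## 6 Extensions to row-sum bandable covariances

The class of Bickel and Levina (2008) replaces (2.1) by
$$\max_j\sum_{j':|j-j'|\ge t}|\sigma_{jj'}|\le C_0t^{-\gamma}\quad\text{for all }t\ge1. \tag{6.1}$$

**Theorem 7.** *Under (6.1), Theorems 1–6 and Corollary 1 hold with*
$$L=\lambda^{-1/\gamma},\qquad r_d=\frac{1-\beta+\gamma\delta}2,\qquad r_3=\frac{1-\beta}2+\frac{\gamma(\alpha/2+\theta/k)}{1+2\gamma},$$
*where again $r_3=0$ for the sub-Gaussian class. If $\delta=1-\beta$, then $\eta^\star$ is the same as under (2.1), while $\tilde\eta^\star$ is strictly smaller wherever $\tilde\eta^\star=r_3>\max(r_s,r_2)$ under (2.1).*

Under (6.1), the noise can spend its whole covariance budget on the signal set, so it can mask a signal scattered over a longer window. The larger search space matters to efficient procedures but does not change the exponent for exhaustive search.

## Supplementary Material

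The proofs treat (2.1) and (6.1) together, each with its own $L$. All estimates are uniform in $(\mu,F)$. The loss of a set estimator is at most $p$, so in the upper bounds we discard events of probability $O(p^{-2})$.

### S.1 Tools and notation

We use four standard facts.

- **(F1)** Let an $n_1\times n_2$ matrix have independent centred rows of sub-Gaussian norm at most $\sigma$. Its operator norm is at most $C\sigma(n_1+n_2+x)^{1/2}$ with probability at least $1-e^{-x}$. This is the usual net argument (Vershynin, 2018, Section 4.4).
- **(F2)** An average of $n$ independent products of variables with sub-Gaussian norms at most $\sigma$ and $\sigma'$ is within $C\sigma\sigma'(\sqrt{x/n}+x/n)$ of its mean, with probability at least $1-2e^{-x}$ (Vershynin, 2018, Sections 2.7–2.8).
- **(F3)** A polynomial of degree at most $j$ in Gaussian variables satisfies $\|f\|_{L^t}\le(t-1)^{j/2}\|f\|_{L^2}$ for $t\ge2$ (O'Donnell, 2014).
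- **(F4)** Let $A_i$ be independent centred $n_1\times n_2$ matrices with $\|A_i\|_2\le B_0$. Let $V_0$ bound the norms of $\sum\mathbb EA_iA_i^*$ and $\sum\mathbb EA_i^*A_i$. Then $\|\sum A_i\|_2\le C(\sqrt{V_0x}+B_0x)$ with probability at least $1-(n_1+n_2)e^{-x}$ (Tropp, 2012).

Write $Y_i=\tilde\ell_iv+\varepsilon_i$, $\Gamma=\operatorname{Cov}(\varepsilon_i)$ and $\nu=\sqrt h\,\tau$. The aggregation map has orthonormal rows, so $\|\Gamma\|_2\le C_0$ and $\varepsilon_i$ has bounded sub-Gaussian norm.

A cell is *full* if it lies in $S$, *null* if it misses $S$, and *partial* otherwise. We have $|v_a|\le\nu$, with equality on full cells and $v_a=0$ on null cells. Let $M$ be the number of full cells.

If $h=1$, there are no partial cells. Otherwise $h\le2b/g_p$ and there are at most $2m$. In both cases there are $o(M)$ partial cells, $Mh=(1+o(1))|S|$, and $M\nu^2\asymp\lambda$. It therefore suffices to misclassify $o(M)$ full or null cells. Also $\nu^2\ge\lambda/(mg_p)$.

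### S.2 Proof of Theorem 1

By (F2) and $g_p=o(a_p)$, simultaneously for all $a,a'$,
$$\Big|n^{-1}\sum_iY_{ia}Y_{ia'}-\varpi v_av_{a'}-\Gamma_{aa'}\Big|\le C(1+\nu^2)\sqrt{\log p/n}=o(\nu^2).$$
Call a far pair *corrupted* if $|\Gamma_{aa'}|>\varpi\nu^2/4$. An uncorrupted far pair is joined if both cells are full, and is not joined if either is null.

Coordinates in far cells are at distance at least $Rh\ge L\log p$. Under (2.1), this gives $|\Gamma_{aa'}|\le C_0h(L\log p)^{-1-\gamma}=o(\nu^2)$, so no pair is corrupted. Under (6.1),
$$\sum_{a'\text{ far from }a}|\Gamma_{aa'}|\le C_0(L\log p)^{-\gamma}=o(M\nu^2).$$
In both cases each cell belongs to $o(M)$ corrupted pairs.

The hub threshold is of order $M$ and at most $M/4$. Let $U$ be the set of full cells that are not hubs. Without using $L\ll d$, we obtain two facts.

**(a)** No null cell is a hub, and every cell has $o(M)$ neighbours that are not full. Hence the output contains $o(M)$ cells that are not full.

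**(b)** If $a\in U$, at most $M/4+o(M)$ full cells are far from $a$. Hence the window centred at $a$ contains at least $2M/3$ full cells.

If $U$ is empty, we are done. Otherwise, by (b), the windows of any two cells of $U$ intersect, so $U$ has diameter at most $2R$. The first and last full cells are at distance at least $d/h-4$, which exceeds $4R$ because $d\gg\max(L,h)$. One of them is therefore far from every cell of $U$, and it is joined to all but $o(M)$ of them.

Thus $a^\circ$ has at least $|U|-o(M)$ non-hub neighbours. By (a), all but $o(M)$ of these lie in $U$. The output misses $o(M)$ full cells. ∎

### S.3 Proof of Theorem 2

Call a complex random vector $V$ *regular* if $\|x^*V\|_{L^t}\le Ct^{3/2}\|x\|$ for all $x$ and all $t\ge2$.

**Lemma S1.** *Let $(U_i,V_i)$, $i\le n_0$, be IID pairs of regular vectors with dimensions $N_1\le N_2\le p^3$, where $N_1\le n_0$. For large $p$, with probability at least $1-p^{-10}$,*
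$$\Big\|n_0^{-1}\sum_iU_iV_i^T-\mathbb EU_1V_1^T\Big\|_2\le C\sqrt{N_2/n}\,\log^{10}p .$$

*Proof.* By Markov's inequality with $t=\log^2p$, each coordinate exceeds $\log^4p$ in modulus with probability at most $e^{-\log^2p}$. Set a summand to zero if any of its coordinates does so. The probability that this changes the sum is smaller than every power of $p$. By Cauchy–Schwarz and regularity, so is the change in the mean.

The truncated summands have norm at most $\sqrt{N_1N_2}\log^8p$. Since $\mathbb EU_1U_1^*$ and $\mathbb EV_1V_1^*$ have bounded norm, (F4) applies with $V_0=Cn_0N_2\log^8p$. Take $x=\log^2p$ and use $N_1\le n_0$. ∎

**Moments of $W_i$.** Since $\sum_t\omega^{2t}=0$, we can write
$$W_i=\chi v+(k\Gamma)^{1/2}G.$$
Here $G$ is a standard circular complex Gaussian vector, independent of the bounded variable $\chi=\sum_t\omega^t\tilde\ell_{k(i-1)+t}$. Invariance under complex rotations gives $\mathbb EG^{\otimes j}=0$ for $j\ge1$. Hence
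$$\mathbb EW_i^{\otimes k}=\kappa v^{\otimes k},\qquad \kappa=\mathbb E\chi^k=\begin{cases}3\varpi(1-\varpi),&k=3,\\-8,&k=4.\end{cases} \tag{S.1}$$

Wick's formula gives $\mathbb E|x^*G^{\otimes j}|^2\le j!\|x\|^2$. Expand $W_i^{\otimes j}$ and note that $\|\chi v\|$ and $\|\Gamma\|_2$ are bounded, because $\lambda\ll1$. This yields $\mathbb E(|x^*W_i^{\otimes j}|^2\mid\chi)\le C\|x\|^2$ for $j\le3$. By (F3), $W_i^{\otimes j}$ is regular for $j\le3$. So is its image under any fixed matrix of norm at most one.

**The selection step.** Condition on the first two parts and apply Lemma S1 with $N_1=N_2=1$. All statistics in step 3 are within $Cn^{-1/2}\log^{10}p$ of $\kappa v_a(u^Tv)^{k-1}$, so no null cell is selected. Since $n\lambda^2\gg m^2$, facts (a) and (b) hold. It remains to show that every full cell is returned.

If $n\lambda^k\gg m^k$, then $u=e_a$ selects every full cell $a$, because $\nu^k\gg n^{-1/2}$.

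Otherwise $n\lambda^k\gg(L/b)^{k/2}$. If no window contains $2M/3$ full cells, all full cells are hubs by (b). So let $B$ be a window that does. Then $\|v_B\|^2\asymp\lambda$. Since $m\preceq L/b$, we have $|B|\preceq L/b$, and therefore
$$n\ge n\lambda^k\gg\max(|B|^{k/2},m).$$

**The spectral step.** For $j=1,2$, write
$$n_0^{-1}\sum_{i\in\mathcal I_j}W_{i,B}\big(W_{i,B}^{\otimes(k-1)}\big)^T=T+E_j,\qquad T=\kappa v_B\big(v_B^{\otimes(k-1)}\big)^T .$$
Then $Q_B=(T+E_1)(T+E_2)^*$. Lemma S1 gives $\|E_2\|_2\preceq(|B|^{k-1}/n)^{1/2}$.

For a fixed nonzero matrix $A$ of the same shape as $T$, apply the lemma to $W_{i,B}$ and $\bar AW_{i,B}^{\otimes(k-1)}/\|A\|_2$. Both have dimension $|B|$, so
$$\|E_jA^*\|_2\preceq\|A\|_2\sqrt{|B|/n}.$$
Use this with $A=T$, and also with $j=1$ and $A=E_2$ conditionally on the second part. We obtain
$$\|Q_B-TT^*\|_2\preceq\lambda^{k/2}\sqrt{|B|/n}+|B|^{k/2}/n\ll\lambda^k .$$

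The matrix $TT^*=\kappa^2\|v_B\|^{2k-2}v_Bv_B^T$ is real, has rank one, and has norm of order $\lambda^k$. Comparing Rayleigh quotients gives $|u_B^Tv|=(1+o(1))\|v_B\|$. For every full cell $a$, inside or outside $B$,
$$|\kappa v_a(u_B^Tv)^{k-1}|\succeq(\lambda^k/m)^{1/2}\gg n^{-1/2}.$$
Hence all full cells are selected. ∎

### S.4 Proofs of Theorems 3 and 4

**Theorem 3.** Since $n\ll p/b$, the hypothesis gives $\lambda\gg1$. Also $n\le N\preceq p/b$. Write $\mathbf Y=\tilde\ell v^T+\mathbf E$. By (F1) and Hoeffding's inequality,
$$\|\mathbf E\|_2\le C\sqrt N,\qquad\|\mathbf Ev\|\le C\sqrt{n\lambda},\qquad\|\tilde\ell\|^2=(1+o(1))n\varpi .$$

The off-diagonal part of $\mathbf E\mathbf E^T$ equals four times the average of $P_I\mathbf E\mathbf E^TP_{I^c}$ over $I\subset\{1,\dots,n\}$, where $P_I$ is the coordinate projection. Condition on the rows outside $I$ and apply (F1) with $x=2n$. A union bound over $I$ shows that all these matrices have norm at most $C\sqrt n\|\mathbf E\|_2$.

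Deleting a diagonal at most doubles the operator norm. The matrix defining $\hat z$ therefore differs from $\|v\|^2\tilde\ell\tilde\ell^T$ by at most
$$C(\lambda+n\sqrt\lambda+\sqrt{nN})=o(n\lambda).$$
Thus $|\hat z^T\tilde\ell|=(1+o(1))\sqrt{n\varpi}$.

Let $A$ be the set of misclassified full or null cells. Each $a\in A$ has $|(\mathbf E^T\hat z)_a|\ge\nu\sqrt{n\varpi}/4$. By (F1) and a union bound, every submatrix of $\mathbf E$ formed by $j$ columns has squared norm at most $C(n+j\log p)$. Hence
$$|A|\,n\nu^2\le C(n+|A|\log p).$$
Since $n\nu^2\gg1$, we get $|A|\le C/\nu^2\le CM/\lambda=o(M)$. ∎

**Theorem 4.** We have $\log|\mathcal U|\le m\log(2p^2)$. Put $x=m\log^2p$. A candidate $u$ with support $S'$ satisfies
$$\frac{|u^T\mu|}{\|\mu\|}\le\frac{|S'\cap S|}{\sqrt{|S'||S|}} .$$
It is therefore enough to show that the left side tends to $1$ at the maximizer.

(i) Expand $(u_t^TX_i)(u_{t'}^TX_i)$ into signal, cross and noise terms. Apply Hoeffding's inequality to $\sum\tilde\ell_i^2$, the sub-Gaussian tail bound to the cross terms, and (F2) to the noise term. Uniformly in $u,t,t'$, the sample average differs from its mean by at most
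$$C\big(\lambda\sqrt{\log p/n}+\sqrt{\lambda x/n}+\sqrt{x/n}+x/n\big)\ll\lambda .$$

Non-adjacent runs have at most $\rho s$ coordinates and are at distance at least $s/C$. Under either covariance condition, the corresponding submatrix of $\Sigma$ has absolute row and column sums at most $Cs^{-\gamma}$. Thus $|u_t^T\Sigma u_{t'}|\le Cs^{-\gamma}\ll\lambda$.

Finally, the omitted signal terms satisfy
$$\sum_{|t-t'|\le1}|u_t^T\mu|\,|u_{t'}^T\mu|\le3\max_t\|u_t\|^2\|\mu\|^2\le C\lambda/K .$$
Hence $T_1(u)=\varpi(u^T\mu)^2+o(\lambda)$ uniformly. Comparison with $u=\mu/\|\mu\|$ proves (i).

(ii) By (S.1), $\operatorname{Re}\{(u^TW_i)^k\}$ has mean $\kappa(u^T\mu)^k$, and its variance is bounded. Note that $x\ll n$. By Chebyshev's inequality, each batch mean is within $C\sqrt{x/n}$ of its expectation with probability at least $3/4$. The median is then within this distance with probability at least $1-e^{-x/8}$. A union bound gives $T_2(u)=|\kappa|\,|u^T\mu|^k+o(\lambda^{k/2})$ uniformly, which proves (ii). ∎

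### S.5 Least favourable models

**The prior.** Let $\Delta=b+\lceil\rho_0b\log p\rceil$. Lay out $mJ$ intervals of length $b$, called *slots*, with left ends $\Delta$ apart. Divide them into $m$ consecutive groups of $J$ slots, and move the last group $\lceil d\rceil$ places to the right. The layout has length at most $mJ\Delta+d+1$.

Independently in each group, choose a uniform slot and a uniform sign, and put a block of height $\pm\tau$ there. Then $\mu\in\mathcal U$, $|S|=s$ and $\|\mu\|^2=\lambda$.

**The noise.** We match moments along a hidden direction, as in Diakonikolas et al. (2017). Here the hidden variable must also contain the label as an independent summand.

**Lemma S2.** *For each integer $q\ge3$ there is a bounded centred $\xi$, independent of $\tilde\ell$, such that $\zeta=(\tilde\ell+\xi)/\sqrt A$ has the standard normal moments of all orders below $q$, where $A=\varpi+\mathbb E\xi^2$. For $q=k$ one may take $\xi=0$.*

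*Proof.* The last claim is immediate. In general, Gauss–Hermite quadrature gives $q$ nodes with positive weights that reproduce the normal moments of orders $0,\dots,q-1$. The Vandermonde matrix of the nodes is invertible. So every nearby moment vector with zeroth entry $1$ also comes from a probability law on these nodes.

For a large constant $B$, there is therefore a bounded $\xi_0$ with mean $0$, variance $1$, and $j$th cumulant $-B^{-j}\operatorname{cum}_j(\tilde\ell)$ for $3\le j<q$. Take $\xi=B\xi_0$ and use additivity of cumulants. ∎

When $\lambda\to0$ and $\mu_0$ consists of some of the blocks of $\mu$, define the noise by the independent sum
$$Z=\xi\mu_0+N(0,I-A\mu_0\mu_0^T). \tag{S.2}$$
Its covariance is $I-\varpi\mu_0\mu_0^T$, and $\mathbb Ee^{t^TZ}\le e^{(1+C\lambda)\|t\|^2/2}$. Since $C_0>1$, the eigenvalue and sub-Gaussian conditions hold for large $p$.

The off-diagonal entries have modulus at most $\varpi\tau^2$ and absolute row sums at most $\varpi\lambda$. They vanish beyond the diameter of the support of $\mu_0$. Since $\tau^2=L^{-1-\gamma}$ under (2.1) and $\lambda=L^{-\gamma}$ under (6.1), *the noise (S.2) is admissible whenever that diameter is $o(L)$*.

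We use three models:

- **White:** $Z\sim N(0,I)$. Here we set $q=2$.
- **Fully masked:** (S.2) with $\mu_0=\mu$.
- **Partly masked:** (S.2) with $\mu_0$ consisting of the first $m-1$ blocks.

The masked models are used only when $L\gg s$, so that $\lambda\ll1$. For the Gaussian class take $q=k$ and $\xi=0$. For the sub-Gaussian class fix $q$ so large that $n\lambda^q\ll1$.

**Likelihood ratios.** Let $H_j$ be the orthonormal Hermite polynomials. For $G\sim N(0,1)$ and $0\le t\le1$,
$$\mathbb EH_j(z+G)=z^j/\sqrt{j!},\qquad \mathbb EH_j(\sqrt t\,z+\sqrt{1-t}\,G)=t^{j/2}H_j(z).$$
Cramér's inequality states that $|H_j(z)|\le1.09\,e^{z^2/4}$.

Given $\mu$, let $P_\mu$ be the law of one observation. It is a finite mixture of nondegenerate Gaussians with covariance at most $I$, so its density relative to $N(0,I)$ is square integrable. In the white and fully masked models, this density is $\sum_jc_jH_j(u^Tx)$ with $u=\mu/\sqrt\lambda$. The coefficients are $\lambda^{j/2}\mathbb E\tilde\ell^j/\sqrt{j!}$ and $(A\lambda)^{j/2}\mathbb EH_j(\zeta)$, respectively. In both models,
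$$c_0=1,\qquad c_j=0\ \ (0<j<q),\qquad c_j^2\le(C_1\lambda)^j . \tag{S.3}$$

In the partly masked model, the density depends on the two orthogonal directions $\mu_0$ and $\mu-\mu_0$. Its coefficients are
$$c_{ij}=(A\|\mu_0\|^2)^{i/2}(\lambda/m)^{j/2}\,\mathbb E\{H_i(\zeta)\tilde\ell^j\}/\sqrt{j!}.$$
They vanish at $(0,1)$ and at $(i,0)$ for $0<i<q$, and $c_{ij}^2\le(C\lambda)^i(C\lambda/m)^j$.

The Kullback–Leibler divergence is at most the $\chi^2$ divergence, which is the sum of the squared nonconstant coefficients. In the white model, convexity also bounds it by $\varpi\lambda/2$. Therefore
$$\mathrm{KL}\{P_\mu\,\|\,N(0,I)\}\le\begin{cases}C\min(\lambda,\lambda^2),&\text{white},\\ C\lambda^q,&\text{fully masked},\\ C(\lambda^q+\lambda^2/m),&\text{partly masked}.\end{cases} \tag{S.4}$$

### S.6 Proof of Theorem 5

**Lemma S3.** *If $J\to\infty$ and $n\max_\mu\mathrm{KL}\{P_\mu\|N(0,I)\}=o(m\log J)$, the Bayes risk is at least $1-o(1)$.*

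*Proof.* Let $t_g$ be the slot chosen in group $g$, and let $I_g$ be its mutual information with the data. The $t_g$ are independent, so $\sum_gI_g$ is at most the mutual information between $\mu$ and the data. This is $o(m\log J)$ by hypothesis.

Let $\bar f\in\mathbb R^J$ contain the averages of the scores over the slots of group $g$. By Jensen's inequality, the squared error on this group is at least $b\|\bar f-e_{t_g}\|^2$.

Put $x=J^{-1/2}$. If $\|\bar f-e_t\|^2\le1-x$, then $\bar f\neq0$ and
$$2\bar f_t\ge x+\|\bar f\|^2\ge2\sqrt x\,\|\bar f\| .$$
At most $1/x$ indices $t$ satisfy this. If $t_g$ were independent of the data, it would be such an index with probability at most $J^{-1/2}$. By Fano's inequality, the true probability is at most $2(I_g+\log2)/\log J$. Averaging over $g$ proves the lemma. ∎

Take $J=K$. If $r>\eta$, use the white model. Otherwise $r>\max\{r_s,\min(r_d,r_c),r_1\}$, so $L\gg s$ and $n\lambda^q\ll m$. There are two cases.

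- If $r>r_d$, the whole layout has length $o(L)$, and we use the fully masked model.
- If $r>r_c$, the first $m-1$ groups occupy length $o(L)$, and we use the partly masked model. Here $n\lambda^2/m\ll m$.

In every case, (S.4) verifies the hypothesis of Lemma S3. The zero score has risk $1$, which gives the stated limit. ∎

### S.7 Proof of Theorem 6

If $r>(\theta+\alpha)/2$, Theorem 5 applies. Otherwise one of the following holds.

- $n\lambda^2\ll\min(m^2,p/b)$. Use the white model with $J=\lfloor p/(m\Delta\log^2p)\rfloor$.
- $r>\max(r_d,r_2,r_3)$. Use the fully masked model with $J=\lfloor\min(L,p)/(m\Delta\log^2p)\rfloor$. It is admissible because $d\ll L$.

In both cases $J\to\infty$, and $K$ disjoint translates of the layout fit in $\{1,\dots,p\}$. Put $\psi=\max\{m^{-1},(mJ)^{-1/2}\}$. In the second case, $n\lambda^q\ll\min(m^2,L/b)^{q/2}$ and also $n\lambda^q\le n\ll p/b$. So in both cases there is $\epsilon>0$ with
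$$n^{1/q}\lambda\psi\le p^{-3\epsilon}\quad\text{for large }p .$$
Let $D=\lfloor p^\epsilon\rfloor$.

**Step 1: the likelihood ratio.** Let $\mathbb P_0$ be the law of standard Gaussian data. All norms below are taken under $\mathbb P_0$. Let $\Lambda$ be the likelihood ratio of the sample averaged over the prior, and let $\Lambda_t$ be its Hermite component of degree $t$.

Take independent draws $u,u'$ of $\mu/\sqrt\lambda$, and put $\Phi(z)=\sum_jc_j^2z^j$. The identity $\mathbb E_0H_i(u^TX_1)H_j(u'^TX_1)=\mathbf 1(i=j)(u^Tu')^j$ gives
$$\|\Lambda_t\|_{L^2}^2=\mathbb E(u^Tu')^t\cdot[z^t]\Phi(z)^n,$$
where $[z^t]$ extracts a coefficient. At $z_0=(2C_1\lambda n^{1/q})^{-1}$, (S.3) gives $\Phi(z_0)\le1+1/n$. The coefficients are nonnegative, so $[z^t]\Phi^n\le ez_0^{-t}$.

The variable $m\,u^Tu'$ is a sum of $m$ independent terms, each equal to $\pm1$ with probability $1/(2J)$ apiece and to $0$ otherwise. For $|x|\le1$, each term has moment generating function at most $e^{x^2/J}$. Taking $x=\pm1/(m\psi)$ gives $\mathbb Ee^{|u^Tu'|/\psi}\le2e$. Hence $\mathbb E|u^Tu'|^t\le2e(t\psi)^t$, and
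$$D^t\|\Lambda_t\|_{L^2}^2\le2e^2(4C_1p^{-\epsilon})^t\quad\text{for }1\le t\le2D. \tag{S.5}$$

**Step 2: second moments.** Let $f$ be a polynomial of degree at most $D$. By Hölder's inequality and (F3),
$$|\mathbb E_0\Lambda_tf^2|\le\|\Lambda_t\|_{L^{D+1}}\|f\|_{L^{2+2/D}}^2\le e^2D^{t/2}\|\Lambda_t\|_{L^2}\|f\|_{L^2}^2 .$$
The polynomial $f^2$ is orthogonal to $\Lambda_t$ for $t>2D$. Summing over $t$ and using (S.5) gives, uniformly in $f$,
$$\mathbb E_0\Lambda f^2=(1+o(1))\|f\|_{L^2}^2 . \tag{S.6}$$

**Step 3: estimation.** Let $\mathbb P_1,\dots,\mathbb P_K$ be the joint laws of $\mu$ and the data for the $K$ translates. Let $\bar{\mathbb P}$ be their average. Each translate satisfies (S.6).

Fix a coordinate $j$ in translate $l$. Put $\pi_j=\mathbb P_l(j\in S)$ and $y=\|f_j\|_{L^2}$. The event $j\in S$ is impossible under the other translates. By (S.6) and Cauchy–Schwarz, for large $p$,
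$$\bar{\mathbb E}\{f_j-\mathbf 1(j\in S)\}^2\ge\frac{y^2}2-\frac{2y\sqrt{2\pi_j}}K+\frac{\pi_j}K\ge\frac{\pi_j}K\Big(1-\frac4K\Big).$$
Since $\sum_j\pi_j/K=s$, the risk is at least $1-4/K$. ∎

**Relation to the testing conjecture.** By (S.5), $\sum_{t\le D}\|\Lambda_t\|_{L^2}^2=1+o(1)$. Conjecture 1 of Su and Qiu then asserts that no polynomial-time test distinguishes $\mathbb P_0$ from $\mathbb P_1$. We read this as saying that no such test has a non-vanishing advantage.

A polynomial-time $\hat S$ with risk at most $1-c$, for a constant $c>0$, would give such a test. Choose $l$ uniformly and shift the coordinates cyclically so that translate $1$ moves to translate $l$. Reject if more than half of $\hat S$ lies in translate $l$. Under $\mathbb P_0$ this has probability at most $1/K$. Under $\mathbb P_1$, Markov's inequality gives $|\hat S\triangle S|<s$ with probability at least $c$, and that event forces rejection.

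### S.8 Proofs of the corollaries and Theorem 7

**Corollary 1.** Suppose $r<\eta^\star$. If $r<r_s$, use Theorem 4(i). If $r<\min(r_d,r_c)$, use Theorem 1. Otherwise $r_s\le r<r_1$, the class is Gaussian, and Theorem 4(ii) applies.

Suppose $r<\tilde\eta^\star$, so that $n\lambda\gg m$. If $n\lambda^2\gg p/b$, use Theorem 3. If not, then $n\lambda^2\gg m^2$, and Theorem 1 applies when $r<r_d$. In the remaining case $r_s\le r_d\le r<\max(r_2,r_3)$, the class is Gaussian, and Theorem 2 applies. ∎

**Corollary 2.** Part (i) follows from $r_s\le r_d<r_c\le\min(\eta,\tilde\eta)$. The upper bound in (ii) is Theorem 1.

For the lower bound in (ii), $r>r_s$ gives $L\gg s$. Take $J=\lfloor p^\epsilon\rfloor$ with $\epsilon$ so small that $mJ\Delta\ll\min(L,p)$, and use the partly masked model. By (S.4), $n$ times the divergence is at most
$$C(n\lambda^q+m\,nb^2\tau^4)=o(m\log p).$$
Lemma S3 applies. ∎

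**Corollary 3.** Here $r_s=r_d=(1+\gamma)w/2$, $r_1=(\theta+3w)/8$ and $r_2=\theta/8$.

The line $r_s$ crosses $r_1$ at $w=\theta/(1+4\gamma)$ and crosses $\eta$ at $w=\theta/(1+2\gamma)$. The line $r_3$ crosses $r_2$ at $\theta/(8+8\gamma)$ and $r_s$ at $\theta/(2+4\gamma)$. Finally, $r_s\ge\tilde\eta$ exactly when $w\ge\theta/(2+2\gamma)$. These crossings give both formulas. The last claim follows because $\theta/(1+4\gamma)<\theta/(2+2\gamma)$ exactly when $\gamma>1/2$. ∎

**Theorem 7.** The decay condition was used only to count corrupted pairs, to bound $u_t^T\Sigma u_{t'}$, and to check that (S.2) is admissible. Each step was also proved under (6.1). The new exponents solve $L\ll d$ and $n\lambda^k\gg(L/b)^{k/2}$.

If $\delta=1-\beta$, then $r_d=r_s$ under both conditions, so $\eta^\star$ is unchanged. For $r>r_s$ we have $\lambda^{-1/\gamma}\gg\tau^{-2/(1+\gamma)}$. Thus $r_3$ strictly decreases whenever it exceeded $r_s$, which proves the last claim. ∎
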